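\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Th}{\mathsf{\Theta}}
\newcommand{\Ga}{\mathsf{\Gamma}}
\newcommand{\uX}{\underline{\mathsf{X}}}
\newcommand{\uY}{\underline{\mathsf{Y}}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}

\begin{document}

\title{Rank Companding Beyond Binary Inputs:\\ Capacity and a Dimension Threshold for Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered reliability bits GRAND (ORBGRAND) uses one offline list of error patterns, adapted to the channel output only through a permutation and hard decisions. With companded ranks, it is known to achieve the symmetric capacity of binary-input channels and the capacity of bit-interleaved coded modulation (BICM). This work studies the best decoder of this type, over all lists and all ordering rules, for finite-input memoryless channels under uniform random coding. Replacing sorting by a matching of posterior vectors is shown to achieve the full mutual information of every such channel, which removes the BICM loss. The finite-length cost depends on the dimension $d$ of the log-likelihood ratio vector of a symbol, maximized over the conditionally independent parts of the symbol. When this vector has a density, the dispersion of maximum-likelihood decoding is attainable if and only if $d\le3$. The shortfall from the normal approximation at length $N$ is then of exact order $N^{1-2/d}$ nats for $d\ge5$, and also for $d=3,4$ under a smoothness condition. Thus the dispersion is attainable for every constellation on single-antenna Gaussian and coherent Rayleigh channels, while a $2\times2$ Rayleigh channel with QPSK loses order $N^{2/3}$. For orderings of whole symbols, $d\ge4$, and under mild integrability conditions, the lower bound extends to every linear code used with a random coset, and to every decoder that sees only the ordering and the symbol relabelings.
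\end{abstract}

\section{Introduction}

Guessing random additive noise decoding (GRAND) \cite{duffy2019} tests error patterns (EPs) one after another until it finds a codeword. Soft GRAND \cite{solomon2020} tests them in order of likelihood. It is therefore a maximum-likelihood (ML) decoder, but it must build a new sequence of EPs for every received block. ORBGRAND \cite{duffy2022} avoids this work: its EP list is fixed in advance, and the receiver only sorts the positions by the magnitudes of their log-likelihood ratios (LLRs). Decoders with this architecture are called ORB-type \cite{wan2026}.

For binary inputs, the architecture costs very little. ORBGRAND is nearly capacity-achieving on the binary-input additive white Gaussian noise (AWGN) channel \cite{liu2023}. Li and Zhang \cite{li2025} proved, under regularity conditions, that it achieves the symmetric capacity exactly once the ranks are companded by the inverse cumulative distribution function (CDF) of the reliability. The result is called CDF-ORBGRAND. Finite-length analyses for binary inputs appear in \cite{li2026a,li2026b,wan2026}. For larger constellations, \cite{li2025} reaches the BICM capacity \cite{caire1998}, which is in general below the mutual information. The symbol-level decoders of \cite{an2023,dianat2026} do account for the dependence among the bits of a symbol, but they discard or generate patterns online. Second-order results for guessing over channels with finite output alphabets are given in \cite{tan2025}.

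This leaves open how far the architecture itself can go. Can one offline list and a permutation match ML decoding on a general channel? We answer this to first and second order, optimizing over all lists and all rules for choosing the permutation. To first order the answer is always yes. To second order it depends on an integer $d$, the dimension of the LLR vector. If that vector has a density, the answer is yes for $d\le3$ and no for $d\ge4$. For $d\ge5$ the rate converges to the mutual information as $N^{-2/d}$ instead of $N^{-1/2}$, and no choice of companding can prevent this. To our knowledge, no converse over all ORB-type decoders of this kind has been given before.

Our starting point is a reading of \cite{li2025}: sorting and then applying the inverse CDF is an optimal matching of the observed reliabilities to $N$ fixed points. For vector LLRs we match posteriors to fixed points in the Hellinger metric. The typical mismatch is $N^{-1/d}$ per symbol and its cost is quadratic, which gives $N^{1-2/d}$. Two difficulties remain. The general-purpose matching bounds give no better than $\sqrt N$ in low dimension, so we merge many reference configurations into one list. In the converse, the list need not come from any additive metric, and the permutation may break symbols apart. We handle both freedoms by comparing the decoder's action on two independent outputs.

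Several ingredients come from elsewhere. Ranks defined by optimal transport are due to \cite{cghh2017}. The scale $N^{-1/d}$ goes back to \cite{dudley1969,akt1984}, and the dyadic matching that we use follows \cite{dss2013,fg2015}. Bounding information through the Hellinger affinity of two independent parameters is an idea of \cite{ho1997}. Permutations as quantizers were studied in \cite{bjw1972}, and the power $2/(q-1)$ is familiar from output quantization of $q$-ary channels \cite{kt2019}.

Section~\ref{sec:pre} defines the channel and the decoders. Section~\ref{sec:main} states the results and proves the main ones. Section~\ref{sec:app} applies them to coded modulation, and Section~\ref{sec:con} concludes. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Random variables are written in sans-serif font, and blocks of length $N$ are underlined. Logarithms are natural, and $Q$ is the Gaussian tail function. Constants $C,c>0$ may depend on the channel and on fixed parameters, but not on $N$. Bounds are asserted for all sufficiently large $N$. For probability vectors $P,P'$, put
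\[
\beta(P,P')=\langle\sqrt P,\sqrt{P'}\rangle,\qquad
\rho(P,P')=\|\sqrt P-\sqrt{P'}\|.
\]
Then $\beta=1-\rho^2/2\le e^{-\rho^2/2}$. The affinity $\beta$ is multiplicative over products and does not decrease under marginalization.

\subsection{System Model}

The channel is memoryless, with an arbitrary output alphabet. An input symbol consists of $m$ digits from a finite set $\mathcal A$, so the input alphabet $\mathcal X=\mathcal A^m$ has $q=|\mathcal A|^m$ elements. Binary $\mathcal A$ gives the bit-level model of BICM, and $m=1$ gives the symbol-level model.

Let $\mathsf X$ be uniform, and let $\Th(x)=\Pr[\mathsf X=x\,|\,\mathsf Y]$ be its posterior. Write $I=I(\mathsf X;\mathsf Y)$ and $V=\operatorname{var}\ln\Th(\mathsf X)$. For a block, $P_{\uy}$ denotes the posterior of $\uX$ given $\uY=\uy$. Fix $\epsilon\in(0,1)$ and put
\[
\mathsf A_N=-\ln P_{\uY}(\uX),\quad
a_N=N(\ln q-I)+\sqrt{NV}Q^{-1}(\epsilon).
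\]
Since $\mathcal X$ is finite, $\ln\Th(\mathsf X)$ has all moments. The Berry--Esseen theorem gives
\begin{equation}\label{eq:be1}
\Pr[\mathsf A_N>a_N+C]\le\epsilon-N^{-1/2},
\end{equation}
which is trivial if $V=0$. If $V>0$ and $\delta_N\to0$, it also gives
\begin{multline}\label{eq:be2}
\Pr[\mathsf A_N\le t]\ge1-\epsilon-\delta_N\\
\Longrightarrow\quad t\ge a_N-C(1+\delta_N\sqrt N).
\end{multline}

Consider the finest partition of the $m$ digits into groups that are conditionally independent given $\mathsf Y$. We call the groups \emph{components}. If $m=1$, there is just one. A component $k$ has an alphabet of size $q_k$, a posterior $\Th^k$, and an LLR vector
\[
\mathsf T^k=\bigl(\ln[\Th^k(x)/\Th^k(x_0)]\bigr)_{x\ne x_0}.
\]
If $\mathsf T^k$ is almost surely finite, let $\mathcal V_k$ be the smallest affine subspace that contains it almost surely, and let $d_k=\dim\mathcal V_k$. Otherwise let $d_k=q_k-1$. The \emph{LLR dimension} of the channel is
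\[
d=\max\{1,\max\nolimits_k d_k\}\le q-1 .
\]
The next two assumptions are used only where stated.

\begin{assumption}\label{as:den}
For some component with $d_k=d$, the vector $\mathsf T^k$ is finite and has a Lebesgue density on $\mathcal V_k$.
\end{assumption}

This implies $V>0$, and hence $0<I<\ln q$.

\begin{assumption}\label{as:smooth}
Each $\mathsf T^k$ has the law of $F_{\mathsf J}(\Ga)$, where $\mathsf J$ takes finitely many values, $\Ga$ is an independent standard Gaussian vector in $\mathbb R^d$, and
\[
\|F_j(u)-F_j(u')\|\le C(1+\|u\|+\|u'\|)^C\|u-u'\|.
\]
\end{assumption}

\subsection{ORB-Type GRAND}

An \emph{isometry} of $\mathcal X^N=\mathcal A^{mN}$ permutes the $mN$ digit positions and applies a permutation of $\mathcal A$ in each position.

\begin{definition}\label{def:orb}
An ORB-type decoder consists of an ordered list $\underline e_1,\underline e_2,\ldots$ of all words in $\mathcal X^N$ and a measurable rule that assigns an isometry $g_{\uy}$ to each output $\uy$. Neither depends on the codebook. The decoder queries $g_{\uy}(\underline e_1),g_{\uy}(\underline e_2),\ldots$ and stops at the first codeword.
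\end{definition}

ORBGRAND and CDF-ORBGRAND, including their BICM versions in \cite{li2025}, are examples: $g_{\uy}$ undoes the sort and adds the hard decisions. Definition~\ref{def:orb} places no restriction on the list or on the complexity of the rule.

The codebook consists of $M$ independent uniform words. Let $\mathsf G$ be the position of the transmitted word in the query order. The other codewords are independent of $\mathsf G$. Hence, for each positive integer $\Omega$, the ensemble-average error probability satisfies
\begin{align}
P_e&\le\Pr[\mathsf G>\Omega]+M\Omega q^{-N},\label{eq:up}\\
1-P_e&\le\Pr[\mathsf G\le\Omega]+\exp\{-(M-1)\Omega q^{-N}\}.\label{eq:low}
\end{align}
Let $M_{\rm ORB}$ be the largest $M$ for which some ORB-type decoder has $P_e\le\epsilon$. The \emph{ranking loss} is
\begin{align}
\Delta_N&=NI-\sqrt{NV}Q^{-1}(\epsilon)-\ln M_{\rm ORB}\nonumber\\
&=N\ln q-a_N-\ln M_{\rm ORB}.\nonumber
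\end{align}
The same quantity for ML decoding is $O(\ln N)$ in absolute value, by the usual normal approximation \cite{ppv2010}. In particular, $\Delta_N\ge-C\ln N$. Thus $\Delta_N=o(N)$ means that the mutual information is achieved, and $\Delta_N=o(\sqrt N)$ means that the dispersion is achieved.

\section{Fundamental Limits of ORB-Type GRAND}\label{sec:main}

\subsection{Main Results}

\begin{theorem}\label{th:ach}
For every channel and every $\eta>0$,
\[
\Delta_N\le\begin{cases}CN^{d/(d+4)+\eta},&d\le4,\\ CN^{1-2/d},&d\ge5.\end{cases}
\]
If $d\in\{3,4\}$ and Assumption~\ref{as:smooth} holds, then $\Delta_N\le CN^{1-2/d}$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach} and Appendix~\ref{ap:smooth}.
\end{IEEEproof}

So ORB-type GRAND achieves $I$ on every finite-input memoryless channel. It achieves the dispersion on every channel with at most four inputs, with no regularity condition.

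\begin{theorem}\label{th:conv}
If $d\ge3$ and Assumption~\ref{as:den} holds, then $\Delta_N\ge cN^{1-2/d}$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:conv}.
\end{IEEEproof}

\begin{corollary}\label{cor}
Under Assumption~\ref{as:den}, ORB-type GRAND can achieve the dispersion if and only if $d\le3$. Moreover, $\Delta_N\asymp N^{1-2/d}$ if $d\ge5$, or if $d\in\{3,4\}$ and Assumption~\ref{as:smooth} also holds.
\end{corollary}

The exponents of Theorem~\ref{th:ach} are also best possible in low dimension.

\begin{theorem}\label{th:worst}
For each $d\in\{1,2,3\}$, there is a channel with $m=1$ and $q=d+1$ that satisfies Assumption~\ref{as:den} and has $\Delta_N\ge N^{d/(d+4)-o(1)}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:worst}.
\end{IEEEproof}

For $q=2,3,4,5,6$, the worst-case exponent of the loss is therefore $\frac15,\frac13,\frac37,\frac12,\frac35$, respectively.

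One might hope to avoid Theorem~\ref{th:conv} with a structured code, or with a better use of the ordering than guessing. At the symbol level, neither helps.

\begin{theorem}\label{th:lin}
Let $m=1$ and $d\ge4$, and let Assumption~\ref{as:den} hold. Suppose that the LLR vector has finite mean and finite differential entropy on its affine subspace. Give $\mathcal X$ an abelian group structure, and take any subgroup of $\mathcal X^N$ with $M$ words as the code. A uniformly chosen coset is used for transmission.

Suppose that the decoder sees only the coset and a statistic $\mathsf U=u(\uY)$ with at most $N!\,C_0^N$ values, where $C_0$ is fixed. The map $u$ may depend on the code, but not on the coset. If the average error probability is at most $\epsilon$, then
\[
\ln M\le NI-\sqrt{NV}Q^{-1}(\epsilon)-cN^{1-2/d},
\]
where $c$ does not depend on the code or the decoder.
\end{theorem}
\begin{IEEEproof}
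See Appendix~\ref{ap:lin}.
\end{IEEEproof}

The isometry $g_{\uY}$ is such a statistic, with $C_0=q!$. When $\mathcal X$ is a vector space over a finite field, \eqref{eq:up} also holds for random parity checks. Theorem~\ref{th:ach} then applies to linear codes as well.

The symbol-level ORBGRAND of \cite{an2023} lies outside Definition~\ref{def:orb}. It assigns one bit to each possible symbol substitution, and skips patterns that substitute twice in the same symbol. Skipped patterns cannot cause errors, so our rate converse does not apply. The same loss appears instead in the number of patterns processed.

\begin{theorem}\label{th:skip}
Let $m=1$ and $d\ge3$, and let Assumption~\ref{as:den} hold. Suppose that $\mathcal X$ cannot be identified with a product of two sets, each of size at least two, whose coordinates are conditionally independent given $\mathsf Y$. Fix $m'$.

Let the receiver represent each position by an injective map $\mathcal X\to\{0,1\}^{m'}$ and then permute the $m'N$ bits, with all choices depending on $\uy$. It runs through a fixed list of $\{0,1\}^{m'N}$, skipping entries that represent no word. If the transmitted word is among the first $\Omega$ entries, skipped ones included, with probability at least $1-\epsilon$, then $\ln\Omega\ge a_N+cN^{1-2/d}$.
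\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:skip}.
\end{IEEEproof}

By comparison, querying in order of likelihood gives $\mathsf G\le e^{\mathsf A_N}$, so it needs only $\ln\Omega\le a_N+C$.

\subsection{Proof of Achievability}\label{sec:ach}

We use two lemmas, proved in Appendices~\ref{ap:geo} and~\ref{ap:match}. When a component is fixed, we drop the superscript $k$.

\begin{lemma}\label{le:geo}
Consider a component with finite LLR vector. Let $\mathcal M$ be the set of posteriors that correspond to points of $\mathcal V_k$.

(i) The set $\{\sqrt\theta:\theta\in\mathcal M\}$ meets at most $C2^{jd_k}$ dyadic cubes of side $2^{-j}$, for each $j\ge0$.

(ii) There is a measure $\sigma$ on $\mathcal M$ that gives mass at most $Cr^{d_k}$ to every $\rho$-ball of radius $r$. If $\mathsf T$ has a density $\phi$ on $\mathcal V_k$, then $\Th$ has a density $f$ with respect to $\sigma$, and $\ln f(\Th)\le\ln\phi(\mathsf T)+C(1+\|\mathsf T\|)$.
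\end{lemma}

If the LLRs can be infinite, (i) holds for the whole simplex with $d_k=q_k-1$.

A \emph{reference configuration} for a component is a sequence $(\nu_1,\ldots,\nu_N)$ of probability vectors on its alphabet. It takes the place of the companded ranks of \cite{li2025}.

\begin{lemma}\label{le:match}
Fix $p\in(2,3]$ and let $r>0$. Suppose that each component has a family of at most $L$ reference configurations with the following property. With probability at least $1-1/N$, some member of the family and some permutation $\tau$ satisfy
\begin{equation}\label{eq:match}
\frac1N\sum_{i=1}^N\rho(\Th_{\tau(i)},\nu_i)^p\le r^p .
\end{equation}
Then $\Delta_N\le C(Nr^2+\ln L+\ln N)$.
\end{lemma}

The family may be drawn at random, independently of $\uY$, since some realization is at least as good as the average.

We now prove the first assertion of Theorem~\ref{th:ach}. Fix a component, and identify each posterior with its square root. Let $\mathcal P_j$ be the half-open dyadic cubes of side $2^{-j}$ that have positive probability, so that $|\mathcal P_j|\le C2^{jd}$. Choose integers $j_0\le j_1$ with
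\[
2^{j_0}\asymp N^{1/(d+4)},\qquad 2^{j_1}\asymp N^{1/d}.
\]

\emph{References.} For each $A\in\mathcal P_{j_0}$, draw $N$ independent points from the law of $\Th$ conditioned on $A$. For each vector $(n_A)$ of counts with sum $N$, form a configuration from the first $n_A$ points drawn for each $A$. Then
\begin{equation}\label{eq:L}
\ln L\le|\mathcal P_{j_0}|\ln(N+1)\le CN^{d/(d+4)}\ln N .
\end{equation}
Given the output, use the configuration whose counts equal the observed ones.

\emph{Discrepancies.} Let $\mathsf n_B$ and $\mathsf n'_B$ count the observed and reference points in a cube $B$, and put $\mathsf D_j=\sum_{B\in\mathcal P_j}|\mathsf n_B-\mathsf n'_B|$. Condition on the cubes of level $j_0$ that contain $\Th_1,\ldots,\Th_N$. The $2N$ points are then independent. For $B\subset A\in\mathcal P_{j_0}$, the difference $\mathsf n_B-\mathsf n'_B$ has mean zero and variance at most $2n_A\Pr[B|A]$. These variances sum to at most $2N$ at each level. By Cauchy--Schwarz, the conditional mean of $\mathsf D_j$ is at most $\sqrt{2N|\mathcal P_j|}$.

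Moving one point changes $\mathsf D_j$ by at most $2$. By McDiarmid's inequality, $\mathsf D_j$ exceeds its conditional mean by more than $\sqrt{N2^{jd}}$ with probability at most $\exp(-2^{jd}/4)$. Hence, with probability at least $1-1/N$,
\[
\mathsf D_j\le C\sqrt{N2^{jd}}\quad\text{for all }j_0<j\le j_1 .
\]

\emph{Matching.} Pair as many observed and reference points as possible inside each cube of level $j_1$. Repeat with the leftover points at levels $j_1-1,\ldots,j_0$. After level $j$, exactly $\mathsf D_j/2$ observed points remain. Since $\mathsf D_{j_0}=0$, all points are eventually paired. A pair formed at level $j$ has distance at most $\sqrt q\,2^{-j}$. So \eqref{eq:match} holds with
\[
r^p=C\Bigl(2^{-pj_1}+N^{-1/2}\sum_{j_0<j\le j_1}2^{j(d/2-p)}\Bigr).
\]

If $d\ge5$, take $p=9/4<d/2$. The last term dominates the sum, and $r\le CN^{-1/d}$. The bound \eqref{eq:L} is $o(N^{1-2/d})$ because $d>4$. Lemma~\ref{le:match} gives $\Delta_N\le CN^{1-2/d}$.

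If $d\le4$, then $p>d/2$ and the first term dominates the sum. Hence
\[
Nr^2\le C\bigl(N^{1-2/d}+N^{1-(2+4/p)/(d+4)}\bigr).
\]
Here $1-2/d\le d/(d+4)$, and the second exponent tends to $d/(d+4)$ as $p\downarrow2$. Taking $p$ close to $2$ and applying Lemma~\ref{le:match} proves the assertion.\hfill$\blacksquare$

\subsection{Proof of the Converse}\label{sec:conv}

\begin{lemma}\label{le:set}
Let a set $\mathsf S\subset\mathcal X^N$ and an event $\mathcal E$ be determined by $\uY$. For all $\Omega,K>0$,
\begin{multline*}
\Pr[\uX\in\mathsf S]\le\Pr[\mathsf A_N\le\ln\Omega-K]+\Pr[\mathcal E^c]\\
+e^{K/2}\,\E\Bigl[\mathbf 1_{\mathcal E}\sum_{\ux\in\mathsf S}\sqrt{P_{\uY}(\ux)/\Omega}\Bigr].
\end{multline*}
\end{lemma}
\begin{IEEEproof}
If $\mathsf A_N>\ln\Omega-K$, then $1\le e^{K/2}(\Omega P_{\uY}(\uX))^{-1/2}$. Multiply by the indicator of $\{\uX\in\mathsf S\}\cap\mathcal E$ and take expectations.
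\end{IEEEproof}

Let $\uY'$ be an independent copy of $\uY$. Write $gP$ for the image of a law $P$ under an isometry $g$, and define
\[
b_N=\E\max_g\beta(P_{\uY},\,gP_{\uY'}).
\]
This quantity depends only on the channel.

\begin{lemma}\label{le:rep}
Suppose that $V>0$ and $b_N\le e^{-2K}$, where $\ln N\le K=o(N)$. Then $\Delta_N\ge K-C\ln N$.
\end{lemma}
\begin{IEEEproof}
Fix a decoder. Let $\tilde P_{\uy}=g_{\uy}^{-1}P_{\uy}$ be the posterior of the list entry that corresponds to the transmitted word. Let $v$ equal $\Omega^{-1/2}$ on the first $\Omega$ entries and zero elsewhere. This vector does not depend on $\uy$, and $\|v\|\le1$.

Apply Lemma~\ref{le:set} to the first $\Omega$ queried words, with $\mathcal E$ the sure event. The expectation there is
\begin{align}
\E\bigl\langle\tilde P_{\uY}^{1/2},v\bigr\rangle
&\le\bigl\|\E\tilde P_{\uY}^{1/2}\bigr\|\nonumber\\
&=\bigl(\E\beta(\tilde P_{\uY},\tilde P_{\uY'})\bigr)^{1/2}\le b_N^{1/2}.\label{eq:cs}
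\end{align}
Therefore
\begin{equation}\label{eq:G}
\Pr[\mathsf G\le\Omega]\le\Pr[\mathsf A_N\le\ln\Omega-K]+N^{-1/2}.
\end{equation}

Suppose that $P_e\le\epsilon$ and $M\ge2$, and take $\Omega=\lceil q^N\ln N/(M-1)\rceil$. Combining \eqref{eq:low}, \eqref{eq:G} and \eqref{eq:be2} gives $\ln\Omega\ge a_N+K-C$. In particular $\Omega\ge2$, so $\Omega\le4q^N\ln N/M$, and the claim follows. If $M_{\rm ORB}=1$, then $\Delta_N=NI-O(\sqrt N)\ge K$.
\end{IEEEproof}

To prove Theorem~\ref{th:conv}, it now suffices to show that
\begin{equation}\label{eq:bN}
b_N\le\exp(-cN^{1-2/d}).
\end{equation}
Take the component in Assumption~\ref{as:den}, and fix $\uy$, $\uy'$ and $g$. Let $B_i$ be the digit positions of this component in symbol $i$. Under $P_{\uy}$, the blocks $B_1,\ldots,B_N$ are independent, with laws $\theta_1,\ldots,\theta_N$. Under $gP_{\uy'}$, the digit positions fall into $N$ independent groups of size $m$. Let $\omega_i$ be the marginal of $gP_{\uy'}$ on $B_i$.

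\emph{Step 1: reduction to single blocks.} Join $i$ and $i'$ if some group meets both $B_i$ and $B_{i'}$. This graph has degree at most $m(m-1)$, so it can be properly colored with $m^2$ colors. The blocks of one color are independent under both laws. Marginalizing to them gives $\beta(P_{\uy},gP_{\uy'})\le\prod\beta(\theta_i,\omega_i)$, with the product over that color. The geometric mean over the colors yields
\begin{equation}\label{eq:color}
\beta(P_{\uy},gP_{\uy'})\le\exp\Bigl\{-\frac1{2m^2}\sum_{i=1}^N\rho(\theta_i,\omega_i)^2\Bigr\}.
\end{equation}

\emph{Step 2: the possible marginals.} Let $\mathcal D$ be the closed, possibly empty, set of laws on the component that factor across some nontrivial bipartition of its digits. If $B_i$ meets two or more groups, then $\omega_i\in\mathcal D$. Otherwise $\omega_i$ is a relabeled marginal of one of the $N$ symbol posteriors of $\uy'$. All such relabeled marginals form a set $\mathcal N(\uy')$ of at most $CN$ laws, which does not depend on $g$ or $\uy$. In either case,
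\[
\rho(\theta_i,\omega_i)\ge\rho\bigl(\theta_i,\mathcal D\cup\mathcal N(\uy')\bigr).
\]

\emph{Step 3: most posteriors are far from these laws.} Factoring across a given bipartition is a linear condition on the LLR vector. It does not hold on all of $\mathcal V_k$, because a component cannot be refined. Hence $\Pr[\Th\in\mathcal D]=0$, and $\Pr[\rho(\Th,\mathcal D)<r]\le1/6$ for small $r$.

Choose $\kappa$ with $\Pr[f(\Th)>\kappa]\le1/6$. By Lemma~\ref{le:geo}(ii),
\[
\Pr[f(\Th)\le\kappa,\ \rho(\Th,\mathcal N(\uy'))<r]\le C\kappa Nr^d .
\]
This is at most $1/6$ for $r=cN^{-1/d}$ with $c$ small. So, for every $\uy'$, the posterior $\Th$ is at distance at least $r$ from $\mathcal D\cup\mathcal N(\uy')$ with probability at least $1/2$.

Given $\uY'$, the $\Th_i$ are independent. Thus \eqref{eq:color} gives
\[
b_N\le\Bigl(\frac{1+e^{-r^2/(2m^2)}}2\Bigr)^N\le e^{-cNr^2},
\]
which is \eqref{eq:bN}.\hfill$\blacksquare$

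\section{Application to Coded Modulation}\label{sec:app}

Let the inputs label distinct points $s\in\mathbb C^{n_t}$, and consider $\mathsf Y=\mathsf H s+\mathsf Z$ with $\mathsf Z\sim\mathcal{CN}(0,I_{n_r})$. The matrix $\mathsf H$ is known at the receiver and is counted as part of the output. It is either fixed, or drawn afresh for each symbol with independent $\mathcal{CN}(0,1)$ entries and $n_r\ge n_t$ (Rayleigh fading). Up to a term independent of $s$, the log-posterior is
\[
2\Re(s^*\mathsf H^*\mathsf Y)-s^*\mathsf H^*\mathsf Hs .
\]
Every LLR vector is therefore a linear function of $(\mathsf H^*\mathsf Y,\mathsf H^*\mathsf H)$.

\emph{The assumptions.} For fixed $\mathsf H$, the LLR vector is an affine function of $\mathsf Y$, which is Gaussian given the input. Both assumptions then hold whenever some $d_k$ is positive.

Under Rayleigh fading, $\mathsf H^*\mathsf H$ is a nonsingular Wishart matrix, and $\mathsf H^*\mathsf Y$ is a nondegenerate Gaussian mixture given $\mathsf H$. The pair has a density, all moments, and finite differential entropy. These properties pass to linear images, so Assumption~\ref{as:den} and the integrability conditions of Theorem~\ref{th:lin} hold.

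For $n_t=n_r=1$, the pair has the conditional law of $(\mathsf R^2s+\mathsf R\mathsf Z,\mathsf R^2)$, with $\mathsf R$ Rayleigh and independent of $\mathsf Z$. The density of $\mathsf R$ is strongly log-concave, so $\mathsf R$ is a Lipschitz function of a standard Gaussian variable \cite{caff2000}. This gives Assumption~\ref{as:smooth} when $d=3$.

\emph{The dimension.} Suppose that there is a single component. For fixed invertible $\mathsf H$, $d$ is the real affine dimension of the constellation. Under Rayleigh fading, it is the real affine dimension of the set of pairs $(s,ss^*)$. Splitting into components cannot increase $d$. Single-antenna channels thus always have $d\le3$.

\emph{The components.} Under Rayleigh fading, suppose that the posterior factors under some identification $\mathcal X=\mathcal X_1\times\mathcal X_2$ with both factors nontrivial. Then $s$ and $ss^*$ are both sums of a function of $x_1$ and a function of $x_2$. Taking mixed differences gives $ab^*+ba^*=0$ for every increment $a$ of $s$ in $x_1$ and every increment $b$ in $x_2$. Nonzero vectors with this property are complex multiples of each other, so the constellation lies on a complex line. Spatial multiplexing with $n_t\ge2$ therefore has one component under every labeling, and it satisfies the hypothesis of Theorem~\ref{th:skip}.

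Table~\ref{tab} collects some consequences. The first two rows cover the single-antenna channels used in the BICM experiments of \cite{li2025}. There, ORB-type GRAND attains the coded-modulation capacity and its dispersion under any labeling. The last two rows hold under any labeling, even if individual bits may be permuted.

\begin{table}[t]
\centering
\caption{Ranking loss of the best ORB-type decoder.}\label{tab}
\begin{tabular}{llcl}
\toprule
Channel & Per antenna & $d$ & $\Delta_N$\\
\midrule
$1\times1$ AWGN & any & $\le2$ & $o(\sqrt N)$\\
$1\times1$ Rayleigh & any & $\le3$ & $o(\sqrt N)$\\
$1\times1$ Rayleigh, $m=1$ & 16QAM & $3$ & $\asymp N^{1/3}$\\
$2\times2$ fixed invertible, $m=1$ & QPSK & $4$ & $\asymp N^{1/2}$\\
$2\times2$ Rayleigh & QPSK & $6$ & $\asymp N^{2/3}$\\
$2\times2$ Rayleigh & 16QAM & $8$ & $\asymp N^{3/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

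An offline list and a permutation suffice to achieve the uniform-input mutual information of every finite-input memoryless channel. For LLRs with a density, they suffice for the dispersion exactly when the LLR dimension is at most three. This separates single-antenna channels from multi-antenna fading channels with QPSK or QAM.

We have not determined the leading constants, or the exact order of the loss for Gaussian channels with $d\le2$. For bit-level permutations, our rate converse concerns random codes only. Finally, the lists constructed here are exponentially long, and we have not studied how to generate them efficiently.

\appendices

\section{Proof of Lemma \ref{le:geo}}\label{ap:geo}

Fix an ordering $x_1,\ldots,x_{q_k}$ of the component's alphabet. The functions $\lambda_x=\ln[\theta(x)/\theta(x_1)]$ are affine on $\mathcal V_k$. The region of $\mathcal V_k$ where $\theta(x_1)\ge\cdots\ge\theta(x_{q_k})$ is therefore convex.

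Scan $x_2,x_3,\ldots$, and keep an element if the linear part of its $\lambda_x$ is independent of those already kept. Exactly $d_k$ elements are kept, and their $\lambda_b$ are affine coordinates on $\mathcal V_k$. Each $\lambda_x$ equals a constant plus $\sum_bc_{xb}\lambda_b$, where $b$ runs over the kept elements that come no later than $x$.

Put $z_x=e^{\lambda_x/2}$. In the region, $z_x\le z_b\le1$ for these $b$. Along a line segment in the region,
\[
|\dot z_x|=\tfrac12z_x|\dot\lambda_x|\le\sum_b|c_{xb}|\tfrac12z_b|\dot\lambda_b|=\sum_b|c_{xb}||\dot z_b| .
\]
Each $z_b$ is monotone along the segment. Integrating shows that $z$ is a Lipschitz function of $(z_b)_b\in(0,1]^{d_k}$. So is $\sqrt\theta=z/\|z\|$, because $\|z\|\ge1$. Conversely, $z_b=\sqrt{\theta(b)/\theta(x_1)}$ is Lipschitz in $\sqrt\theta$, because $\theta(x_1)\ge1/q_k$.

Thus $\mathcal M$ is covered by $q_k!$ bi-Lipschitz charts with values in the unit cube, which proves (i). For (ii), make the charts disjoint by breaking ties, and let $\sigma$ be Lebesgue measure in each chart. The bound on balls follows from the Lipschitz property. The Jacobian of $(\lambda_b)\mapsto(z_b)$ is $\prod_b(z_b/2)$, and $-\ln z_b\le C\|\mathsf T\|$. This gives the bound on $f$.\hfill$\blacksquare$

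\section{Proof of Lemma \ref{le:match}}\label{ap:match}

Put $s=(p-2)/2$ and $\delta=r^2$. For a probability vector $\nu$ on a component, let $u=\nu+\delta$ entrywise and $\tilde\nu=u/(1+q_k\delta)$. We first show that, for every probability vector $\theta$,
\begin{equation}\label{eq:renyi}
\sum_x\frac{\theta(x)^{1+s}}{\tilde\nu(x)^s}\le\exp\bigl\{C\bigl(\delta+\delta^{-s}\rho(\theta,\nu)^p\bigr)\bigr\}.
\end{equation}

Let $\psi(t)=t^{1+s}-1-(1+s)(t-1)$. Comparing the behavior at $t=1$ and at infinity gives
\[
\psi(t)\le C\bigl(|\sqrt t-1|^2+|\sqrt t-1|^p\bigr),\qquad t\ge0 .
\]
Let $w_x=|\sqrt{\theta(x)}-\sqrt{u(x)}|$, so that $w_x\le\rho(\theta,\nu)+\sqrt\delta$. Since $u\ge\delta$,
\begin{align*}
\sum_x\theta(x)^{1+s}u(x)^{-s}&=1-sq_k\delta+\sum_xu(x)\psi\Bigl(\frac{\theta(x)}{u(x)}\Bigr)\\
&\le1+C\sum_x\bigl(w_x^2+\delta^{-s}w_x^p\bigr).
\end{align*}
Now use $w^2\le\delta+\delta^{-s}w^p$ and $\delta^{-s}\delta^{p/2}=\delta$, and multiply by $(1+q_k\delta)^s$. This proves \eqref{eq:renyi}.

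For each component, average the product laws $\tilde\nu_1\otimes\cdots\otimes\tilde\nu_N$ over its family. Let $F$ be the product of these averages over the components. List the words of $\mathcal X^N$ in nonincreasing order of $F$. This list is fixed offline.

Given $\uy$, the rule permutes the positions of each component by a permutation $\tau$ that satisfies \eqref{eq:match}. If there is none, it uses the identity. Let $\underline{\mathsf E}$ be the transmitted word after these permutations. Since $F$ is a probability distribution, $\mathsf G\le1/F(\underline{\mathsf E})$.

All matchings exist except with probability $m/N$. When they do, keeping only the matched configuration in each average gives
\[
\ln\mathsf G\le m\ln L+\mathsf A_N+\mathsf B,\qquad
\mathsf B=\sum_{k,i}\ln\frac{\Th^k_{\tau_k(i)}(\mathsf E^k_i)}{\tilde\nu^k_i(\mathsf E^k_i)}.
\]
Given $\uY$, the $\mathsf E_i^k$ are independent with laws $\Th^k_{\tau_k(i)}$. By \eqref{eq:renyi}, \eqref{eq:match} and $\delta^{-s}r^p=r^2$, we have $\E[e^{s\mathsf B}|\uY]\le e^{CNr^2}$. So $\mathsf B\le C(Nr^2+\ln N)$ except with probability $1/N$.

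Together with \eqref{eq:be1}, this gives $\Pr[\mathsf G>\Omega]\le\epsilon-1/N$ for an integer $\Omega$ with
\[
\ln\Omega\le a_N+C(Nr^2+\ln L+\ln N).
\]
Take $M=\max\{1,\lfloor q^N/(N\Omega)\rfloor\}$. Then $P_e\le\epsilon$ by \eqref{eq:up}, and $M\ge q^N/(2N\Omega)$. The lemma follows.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:ach} under Assumption \ref{as:smooth}}\label{ap:smooth}

We use the following theorem of Ledoux and Zhu \cite{lz2021}. Let $\mu_n$ be the empirical law of $n$ independent samples from the standard Gaussian law $\gamma$ on $\mathbb R^d$. If $d\ge3$ and $1\le p'<d$, then the Wasserstein distance satisfies $\E W_{p'}^{p'}(\mu_n,\gamma)\le Cn^{-p'/d}$.

Take $p'=5/2$ and $p=9/4$. As a function of the samples, $W_{p'}(\mu_n,\gamma)$ is $n^{-1/p'}$-Lipschitz in the Euclidean norm. By Gaussian concentration, it is at most $Cn^{-1/d}$ except with probability $\exp(-n^{2/p'-2/d}/2)$. By the triangle inequality, two independent samples can then be paired so that
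\begin{equation}\label{eq:gm}
\frac1n\sum_{i=1}^n\|\Ga_i-\Ga_i'\|^{p'}\le Cn^{-p'/d},
\end{equation}
except with twice that probability. Also, any fixed empirical moment of the two samples is at most a constant except with probability $O(n^{-2})$.

Fix a component, and represent its LLR vectors as $F_{\mathsf J_i}(\Ga_i)$. This is legitimate because the event in Lemma~\ref{le:match} depends only on the LLR vectors. For each value $j$ of positive probability, draw $N$ independent Gaussian vectors and map them through $F_j$ to posteriors. For each vector of counts $(n_j)$, form a configuration from the first $n_j$ posteriors for each $j$. Then $\ln L\le C\ln N$.

The observed counts satisfy $n_j\ge cN$ except with exponentially small probability. Condition on the $\mathsf J_i$ and apply \eqref{eq:gm} for each $j$. The map from an LLR vector to $\sqrt\theta$ is Lipschitz. So the distance between paired posteriors is at most $C(1+\|\Ga_i\|+\|\Ga'_i\|)^C\|\Ga_i-\Ga'_i\|$.

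H\"older's inequality, with exponents $p'/p$ and its conjugate, now gives \eqref{eq:match} with $r=CN^{-1/d}$, except with probability $O(N^{-2})$. Lemma~\ref{le:match} completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:worst}}\label{ap:worst}

Build a Cantor set $\mathcal C\subset[0,1]$ by removing, at step $j\ge1$, a middle interval of length $2^{-j}j^{-2}$ from each of the $2^{j-1}$ current intervals. The total length removed is $\pi^2/12<1$, so $\mathcal C$ has positive measure.

Embed $[0,1]^d$ affinely in the set of probability vectors with $\theta(1)>\cdots>\theta(q)>0$. Let $\mu_0$ be the image of the uniform law on $\mathcal C^d$, and let $\mu$ be its average over all permutations of the coordinates. The channel with output $\theta$ and transition law $q\theta(x)\mu(\mathrm d\theta)$ has posterior $\theta$. It satisfies Assumption~\ref{as:den}.

By the rearrangement inequality, the affinity of two posteriors is largest when both are sorted. The sorted posteriors have law $\mu_0$. At step $j$, the support of $\mu_0$ consists of $J=2^{jd}$ equiprobable cells, at mutual $\rho$-distance at least $c2^{-j}j^{-2}$.

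Let $\mathsf n_B$ and $\mathsf n'_B$ be the cell counts for $\uY$ and $\uY'$. Any pairing has at least $\frac12\sum_B|\mathsf n_B-\mathsf n'_B|$ pairs in different cells. Hence
\[
b_N\le\E\exp\Bigl\{-\kappa\sum_B|\mathsf n_B-\mathsf n'_B|\Bigr\},\qquad\kappa=c4^{-j}j^{-4}\le1 .
\]

Condition on $\uY'$. The $\mathsf n_B$ are distributed as independent Poisson variables of mean $N/J$, conditioned to sum to $N$. That event has probability at least $1/(e\sqrt N)$. Each Poisson probability is at most $\sqrt{J/N}$, and $\sum_{l\in\mathbb Z}e^{-\kappa|l|}\le3/\kappa$. Therefore
\[
b_N\le e\sqrt N\,\bigl(3\kappa^{-1}\sqrt{J/N}\bigr)^J .
\]
Take the largest $j$ with $3\kappa^{-1}\sqrt{J/N}\le1/e$. Then $J=N^{d/(d+4)-o(1)}$, and Lemma~\ref{le:rep} applies with $K=J/3$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:lin}}\label{ap:lin}

The transmitted word is uniform on $\mathcal X^N$, and we may take the decoder to be deterministic. There are $\Omega=q^N/M$ cosets. Let $S_u$ be the set of the decoder's outputs over all cosets when $\mathsf U=u$. Then $|S_u|\le\Omega$ and $\Pr[\uX\in S_{\mathsf U}]\ge1-\epsilon$.

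By Lemma~\ref{le:geo}(ii) and the hypotheses, $\E\ln^+f(\Th)<\infty$. Put $p_u=\Pr[\mathsf U=u]$. Call $\uy$ \emph{typical} if
\[
\sum_i\ln f(\theta_i)\le C_1N\quad\text{and}\quad p_{u(\uy)}\ge(2C_0N)^{-N},
\]
where $C_1=1+\E\ln^+f(\Th)$. The first condition fails with probability $o(1)$, by the law of large numbers. The second fails with probability at most $2^{-N}$.

The bound on balls in Lemma~\ref{le:geo}(ii) gives $\int e^{-\rho(\theta,\theta')^2/r^2}\sigma(\mathrm d\theta')\le Cr^d$ for all $\theta$ and $r$. On the typical set, the density of the posteriors with respect to $\sigma^{\otimes N}$ is at most $e^{C_1N}$. So, for each fixed $\uy$,
\begin{multline*}
\Pr\Bigl[\uY'\text{ typical},\ \sum_i\rho(\theta_i,\Th'_i)^2\le Nr^2\Bigr]\\
\le e^{C_1N}e^N(Cr^d)^N=:(C_2r^d)^N .
\end{multline*}
Choose $r^d=1/(4C_0C_2N)$. If $\uy$ is typical, this probability is at most $2^{-N}p_{u(\uy)}$. When instead $\sum_i\rho(\theta_i,\theta_i')^2>Nr^2$, we have $\beta(P_{\uy},P_{\uy'})\le e^{-Nr^2/2}$.

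Let $\mathcal T_u$ be the set of typical outputs with statistic $u$, and put $\xi_u=\E[P_{\uY}^{1/2}\mathbf 1(\uY\in\mathcal T_u)]$. The two preceding bounds give
\begin{align*}
\|\xi_u\|^2&=\E\bigl[\beta(P_{\uY},P_{\uY'})\mathbf 1(\uY,\uY'\in\mathcal T_u)\bigr]\\
&\le p_u^2\bigl(2^{-N}+e^{-Nr^2/2}\bigr)\le2p_u^2e^{-Nr^2/2}.
\end{align*}

Apply Lemma~\ref{le:set} with $\mathsf S=S_{\mathsf U}$, $K=Nr^2/4$, and $\mathcal E$ the event that $\uY$ is typical. By Cauchy--Schwarz, the expectation there is at most $\sum_u\|\xi_u\|\le\sqrt2e^{-K}$. Hence
\[
\Pr[\mathsf A_N\le\ln\Omega-K]\ge1-\epsilon-o(1),
\]
uniformly over codes and decoders. By \eqref{eq:be2}, $\ln\Omega\ge a_N+K-o(\sqrt N)$. Since $d\ge4$, we have $K=cN^{1-2/d}\ge c\sqrt N$, so the last term can be absorbed.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:skip}}\label{ap:skip}

Let $\tilde P_{\uy}$ be the posterior of the list entry that represents the transmitted word. The representation is injective, so the first two relations in \eqref{eq:cs} hold unchanged. It suffices to show that $\E\beta(\tilde P_{\uY},\tilde P_{\uY'})\le\exp(-cN^{1-2/d})$. Then \eqref{eq:G} holds with $K=cN^{1-2/d}$, and \eqref{eq:be2} gives the theorem.

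Repeat the proof of \eqref{eq:bN}, with $B_i$ the bits of position $i$ that are not constant over $\mathcal X$ in the representation chosen for $\uy$. The marginal of $\tilde P_{\uy}$ on $B_i$ is $\varphi\theta_i$, where $\varphi$ is one of finitely many injective maps with no constant bit. Step~1 holds with $m'$ in place of $m$. As in Step~2, the marginal of $\tilde P_{\uy'}$ on $B_i$ either factors across a nontrivial bipartition or belongs to a set of $CN$ laws determined by $\uy'$.

If $\varphi\Th$ factors, then its support $\varphi(\mathcal X)$ is a product of two sets of size at least two, with independent coordinates. By the hypothesis and the linearity argument of Step~3, this has probability zero for each $\varphi$. So, for small $r$, with probability at least $5/6$ all the laws $\varphi\Th$ are at distance at least $r$ from the laws that factor.

Each $\varphi$ preserves $\rho$. Hence the posteriors $\theta$ for which $\varphi\theta$ is within $r$ of a given law lie in a ball of radius $2r$. The rest of Step~3 applies after a union bound over $\varphi$.\hfill$\blacksquare$

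\end{document}
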